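\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newenvironment{pf}[1][Proof]{\par\textbf{#1. }}{\ \rule{0.5em}{0.5em}\par}
\newcommand{\E}{\mathbf E}
\newcommand{\I}{\mathbb I}

\begin{document}
\title{Optimal Global Minima of Empirical Risk Minimization on Over-parameterized ReLU Nets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lin, Wang and Zhou that empirical risk minimization (ERM) on over-parameterized ReLU nets has infinitely many global minima with almost optimal generalization error rates. A closest-pair argument shows that interpolating $m$ noisy samples costs $\mathcal O(1/m)$ in risk for every input density, and random rounding supplies the network to be corrected. The proof uses only textbook facts. It also removes the logarithmic factor from the rate and applies to every depth.
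\end{abstract}

\section{Introduction}

Neural networks that fit noisy training data exactly often predict well \cite{Zhang}. The two main theories of deep learning pull in opposite directions here. Convergence guarantees for gradient methods call for very wide networks \cite{AllenZhu}, whereas the standard generalization bounds call for fewer parameters than samples \cite{SH,Han}.

Lin, Wang and Zhou \cite{LWZ} showed that large width and optimal generalization are compatible. Their main theorem \cite[Theorem 3]{LWZ} concerns $m$ noisy samples of an $r$-smooth function of $d$ variables, and ReLU nets whose first layer has width at least of order $m$, while the depth and the other widths are at least of order $\log m$. It asserts that infinitely many global minima of ERM have risk $\mathcal O((m/\log m)^{-2r/(2r+d)})$, uniformly over input distributions of finite distortion. The proof turns a good network (the teacher) into an interpolating one (the student) by means of localized approximation and a product gate. Zhou and Huo \cite{ZH} later used a simpler student, obtained by adding narrow hat functions to the teacher. Even with this student, two parts of the argument take real work:

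$\bullet$ The cost of interpolation: the hats must carry little mass under an unknown distribution. A volume estimate brings in the distortion constant, which is unbounded over the class in the theorem.

$\bullet$ The teacher: it is imported from results that rest either on deep emulation of local Taylor polynomials \cite{Yarotsky,SH,Han} or on geometric discrepancy theory \cite{YZ,Siegel}, followed by capacity estimates for networks.

This leads to the following problem.

\begin{problem}\label{prob}
Can the existence of optimal global minima be proved directly, without estimating the mass of small sets and without importing approximation or capacity theorems for neural networks?
\end{problem}

We solve Problem \ref{prob} with two observations. First, tie the width of the hats to the smallest gap in the sample. A test point can then meet a hat only if it belongs to the closest pair among $m+1$ exchangeable points, which has probability at most $2/(m+1)$. Second, a smooth function is close to a sum of few ridge functions. Rounding their values at random to multiples of a fixed step produces a shallow ReLU net, and the rounding errors cancel by Hoeffding's inequality.

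Section \ref{sec:main} states the results, Section \ref{sec:related} compares the argument with earlier ones, and Section \ref{sec:proofs} contains the proofs.

\section{Global Minima of ERM on Over-Parameterized ReLU Nets}\label{sec:main}

Let $\I^d=[-1,1]^d$ and let $\sigma(t)=\max\{t,0\}$ act componentwise. Write $\mathcal N_{d_1,\dots,d_L}$ for the set of functions
$$
x\mapsto a\cdot\sigma\circ A_L\circ\dots\circ\sigma\circ A_1(x),\qquad x\in\I^d,
$$
where $a\in\mathbb R^{d_L}$, the maps $A_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ are affine, and $d_0=d$. This set grows when a width is increased. Since $t=\sigma(t)-\sigma(-t)$, it also grows when a layer of width at least $2$ is appended. For data $D=\{(x_i,y_i)\}_{i=1}^m$ with $m\ge2$, put
$$
\Psi_{d_1,\dots,d_L,m}=\mathop{\arg\min}_{f\in\mathcal N_{d_1,\dots,d_L}}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Every element of $\mathcal N_{d_1,\dots,d_L}$ that interpolates $D$ lies in $\Psi_{d_1,\dots,d_L,m}$.

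The regression model is
\begin{equation}\label{model}
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,m.
\end{equation}
The $x_i$ are i.i.d.\ with law $\rho$ on $\I^d$. The $\varepsilon_i$ are independent of each other and of the inputs, with $\E\varepsilon_i=0$ and $|\varepsilon_i|\le1$. Let $\|\cdot\|_\rho$ be the norm of $L^2_\rho$, and let $\Xi$ be the set of absolutely continuous laws on $\I^d$. The class $\Xi_p$, $p\ge2$, of \cite{LWZ} consists of the laws with finite distortion, meaning that $\|f\|_\rho\le C_\rho\|f\|_{L^p}$ for some $C_\rho$ and all $f$. Taking $f$ to be the indicator of a null set shows that $\Xi_p\subset\Xi$.

Let $r=s+\beta$ with an integer $s\ge0$ and $0<\beta\le1$. Let $\Theta$ be the set of $s$ times differentiable functions $f:\I^d\to[-M,M]$ whose partial derivatives of order $s$ are $\beta$-H\"older with constant $c_0$. The bound $M$ is left implicit in \cite{LWZ}. It is assumed in the results quoted there, and without it no fixed architecture could approximate all multiples of $(x^{(1)})^2$, which belong to the class when $r>2$.

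\begin{theorem}\label{thm:main}
Let $r,c_0,M>0$. There are $C_0,C_1,C_2>0$, depending only on $r,d,c_0,M$, with the following property. If $L\ge1$, $d_1\ge C_0m$ and $d_2,\dots,d_L\ge2$, then there are estimators $h_\theta$, $\theta\in[0,1]$, computed from $D$ without knowledge of $f^*$ or $\rho$, which for every $\rho\in\Xi$ are almost surely pairwise distinct elements of $\Psi_{d_1,\dots,d_L,m}$, and which satisfy
\begin{equation}\label{rate}
C_1m^{-\frac{2r}{2r+d}}\le\sup\E\|h_\theta-f^*\|_\rho^2\le C_2m^{-\frac{2r}{2r+d}} .
\end{equation}
The supremum is over $f^*\in\Theta$, $\rho\in\Xi$ and the noise laws allowed in \eqref{model}. The same holds with any $\Xi_p$ in place of $\Xi$.
\end{theorem}

Theorem \ref{thm:main} contains \cite[Theorem 3]{LWZ}: it allows more architectures and more distributions, and its upper bound has no logarithm. The interpolation step of the proof does not involve smoothness, so it applies to any other teacher as well.

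\begin{corollary}\label{cor}
Let $g$ be any estimator with values in $\mathcal N_{d_1,\dots,d_L}$. There are estimators $h_\theta$, $\theta\in[0,1]$, such that, whenever $\rho\in\Xi$ and $\|f^*\|_\infty\le M$, they are almost surely pairwise distinct interpolants of $D$ in $\mathcal N_{d_1+3m+2,\,d_2+2,\dots,d_L+2,\,5}$ and
$$
\E\|h_\theta-f^*\|_\rho^2\le\E\|g-f^*\|_\rho^2+\frac{50(M+1)^2}{m+1}.
$$
\end{corollary}

Thus any risk bound that decays more slowly than $1/m$ passes to global minima, with a factor at most $2$ for large $m$. The companion results \cite[Theorems 4 and 5]{LWZ}, on generalized additive and spatially sparse functions, are transfers of this kind from under-parameterized bounds quoted from \cite{SH,Han,Chui}. We do not reprove those quoted bounds, and Theorem \ref{thm:main} does not use them. The deepening theorem \cite[Theorem 6]{LWZ}, which performs the transfer in that paper, is contained in Theorem \ref{thm:student}(a) and (b) below.

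\section{Related Work and Discussions}\label{sec:related}

Interpolation by narrow spikes is a known device. It underlies the optimal rates for singular kernels in \cite{BRT} and for spiky-smooth kernels in \cite{Haas}. M\"ucke and Steinwart \cite{MS} add the residuals of a histogram on small cubes and realize the result with two hidden layers. The closest work is that of Zhou and Huo \cite{ZH} on convolutional nets. Formula \eqref{student} below is theirs, apart from its last term, which only serves to produce infinitely many minima. Our proof differs from the existing ones in three respects.

1) \emph{No small parameter is tuned.} The estimate in \cite{LWZ} balances the accuracy of a product gate against the volume of $m$ cubes, and then pays the distortion constant. The bound in \cite{ZH} concerns an infimum over interpolants for a fixed distribution, so the width of the hats may depend on that distribution. Here the width is read off the sample, and a symmetry argument gives one bound for all of $\Xi$. Leave-one-out symmetry is classical in learning theory \cite{HLW}, but we have not seen it used for this purpose.

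2) \emph{The teacher is elementary.} Deep teachers are assembled from product gates, localization and Taylor polynomials \cite{Yarotsky,SH,Han}, and the recent removal of their logarithmic factors adds bit extraction \cite{Nagler}. A shallow teacher could be taken from \cite{YZ} or \cite{MSX}, whose uniform bounds rely on discrepancy theory through \cite{Siegel}. Those bounds are sharper than our Lemma \ref{lem:approx}. The student needs order $m$ neurons anyway, however, and with this budget independent rounding is enough. The ingredients have precedents. Ridge decompositions with quadrature on the sphere appear in \cite{Petrushev}, the Plancherel estimate for the profiles in \cite{MSX}, and quadrature by convexity in \cite{Tchakaloff}. Random constructions of shallow nets go back to Maurey's method \cite{Barron93,Makovoz}, and unbiased random rounding is standard in combinatorial optimization \cite{RT}.

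3) \emph{The capacity of networks plays no role.} Only the student has to minimize the empirical risk over a full network class. The teacher can therefore be selected from a finite list, indexed by an $\varepsilon$-net of $\Theta$. For this the standard finite-class inequality \cite{Barron91} suffices, and we include its proof as Lemma \ref{lem:select}.

Some condition on $\rho$ is needed, since interpolating networks can fail when $\rho$ has atoms \cite{KK}. As in \cite{LWZ}, the result concerns existence. It does not say which global minimum a gradient method finds.

\section{Proofs}\label{sec:proofs}

We first construct the student and then the teacher. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $r,d,c_0,M$.

\subsection{Correction scheme for ReLU nets}

Let $g\in\mathcal N_{d_1,\dots,d_L}$ and let $x_1,\dots,x_m\in\I^d$ be distinct. Take $w\in\mathbb R^d$ for which the numbers $t_i=w\cdot x_i$ are distinct; only finitely many hyperplanes of vectors $w$ are excluded. Put $q=\min_{i\ne j}|t_i-t_j|$ and
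$$
\Lambda_\tau(t)=\frac{\sigma(t+\tau)-2\sigma(t)+\sigma(t-\tau)}{\tau}=\max\{1-|t|/\tau,\,0\}.
$$
For $0<\tau\le q/2$ and $\theta\in[0,1]$, define
\begin{equation}\label{student}
h_{\tau,\theta}(x)=g(x)+\sum_{i=1}^m\big(y_i-g(x_i)\big)\Lambda_\tau(w\cdot x-t_i)+\theta\,(\Lambda_\tau-\Lambda_{\tau/2})(w\cdot x-t_1).
\end{equation}

\begin{theorem}\label{thm:student}
(a) For each $\tau$, the functions $h_{\tau,\theta}$, $\theta\in[0,1]$, are pairwise distinct, interpolate $D$ and lie in $\mathcal N_{d_1+3m+2,\,d_2+2,\dots,d_L+2}$.

(b) For $\rho\in\Xi$, we have $\sup_\theta\|h_{\tau,\theta}-g\|_\rho\to0$ as $\tau\to0$.

(c) Let $D$ follow \eqref{model} with $\rho\in\Xi$ and $\|f^*\|_\infty\le B-1$, and let $g$ be any estimator with $\|g\|_\infty\le B$. Then $w=(1,0,\dots,0)$ is almost surely admissible, and with this choice
$$
\E\|h_{q/2,\theta}-f^*\|_\rho^2\le\E\|g-f^*\|_\rho^2+\frac{50B^2}{m+1}.
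$$
\end{theorem}

\begin{pf}
(a) The $i$th hat equals $1$ at $x_i$ and $0$ at the other inputs. The last term of \eqref{student} vanishes at all inputs, but the factor of $\theta$ is positive where $0<|w\cdot x-t_1|<\tau$. This gives interpolation and distinctness. The difference $h_{\tau,\theta}-g$ uses $3m+2$ neurons in the first layer, with knots $t_i$, $t_i\pm\tau$ and $t_1\pm\tau/2$. Two neurons carry it through each later layer.

(b) The $m$ hats are nonzero on disjoint slabs. Hence
\begin{equation}\label{slab}
|h_{\tau,\theta}-g|\le\big(1+\max_i|y_i-g(x_i)|\big)\mathbf 1_{S_\tau},\qquad S_\tau=\{x:\min_i|w\cdot x-t_i|<\tau\}.
\end{equation}
As $\tau\to0$, the sets $S_\tau$ decrease to a union of $m$ hyperplanes, which is $\rho$-null.

(c) Draw one more independent input $x_{m+1}$ from $\rho$. The first coordinates $t_1,\dots,t_{m+1}$ are i.i.d.\ with a density, so they are almost surely distinct. Call an index $j$ \emph{critical} if deleting $t_j$ strictly increases the smallest gap among these numbers. A critical index belongs to every closest pair, so at most two indices are critical. If $x_{m+1}\in S_{q/2}$, then $m+1$ is critical. By symmetry,
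$$
\E\,\rho(S_{q/2})=\mathbf P(x_{m+1}\in S_{q/2})\le\frac2{m+1}.
$$
Outside $S_{q/2}$ we have $h_{q/2,\theta}=g$. On $S_{q/2}$, \eqref{slab} gives $|h_{q/2,\theta}-f^*|\le(1+2B)+2B\le5B$. Integrating over these two sets proves the claim.
\end{pf}

\subsection{A shallow teacher by random rounding}

We use two classical properties of $\Theta$. Each $f\in\Theta$ extends to a function on $\mathbb R^d$ that is supported in $[-2,2]^d$ and has H\"older norm $\mathcal O(1)$ of order $r$ \cite[Chapter VI]{Stein}. For $0<\varepsilon\le1$, the set $\Theta$ contains an $\varepsilon$-net in the uniform norm whose cardinality has logarithm $\mathcal O(\varepsilon^{-d/r})$; this is the Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{VW}.

\begin{lemma}\label{lem:approx}
For $f\in\Theta$ and $K\ge2$, there is a net $g$ with one hidden layer of width $\mathcal O(K^{d+r}\sqrt{\log K})$ such that $|f-g|\lesssim K^{-r}$ on $\I^d$.
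\end{lemma}

\begin{pf}
\emph{Step 1: ridge functions.} Extend $f$ as above and let $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $F$ have Fourier transform $\chi(|\xi|/K)\hat f(\xi)$. Then $F=f*K^dk(K\,\cdot)$ for a fixed Schwartz function $k$ whose integral is $1$ and whose other moments vanish. Taylor's formula therefore gives $\|f-F\|_\infty\lesssim K^{-r}$.

Let $\mu$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates reads
$$
F(x)=\int G_w(w\cdot x)\,d\mu(w),\qquad G_w(t)=c_d\,\mathrm{Re}\int_0^K\chi(\lambda/K)\hat f(\lambda w)\lambda^{d-1}e^{i\lambda t}d\lambda ,
$$
where $c_d$ depends only on $d$. As $\hat f$ is bounded, $\|G_w'\|_\infty\lesssim K^{d+1}$. Put $T=[-\sqrt d,\sqrt d]$ and $v(w)=\int_T|G_w'|$. The Cauchy--Schwarz inequality and Plancherel's theorem, first on $\mathbb R$ and then on $\mathbb R^d$, give
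$$
\Big(\int v\,d\mu\Big)^2\lesssim\int\!\!\int_0^K|\hat f(\lambda w)|^2\lambda^{2d}\,d\lambda\,d\mu(w)\lesssim K^{d+1}\|f\|_{L^2(\mathbb R^d)}^2\lesssim K^{d+1}.
$$

\emph{Step 2: few directions.} For $x\in\I^d$,
$$
G_w(w\cdot x)=c_d\int_0^K\!\!\int\chi(\lambda/K)\lambda^{d-1}f(z)\cos\big(\lambda w\cdot(x-z)\big)\,dz\,d\lambda .
$$
The argument of the cosine is at most $3\sqrt dK$ in modulus. For $n=\lceil6e\sqrt dK\rceil$, the cosine thus differs from its Taylor polynomial of degree less than $n$ by at most $(3\sqrt dK)^n/n!\le2^{-n}$. So $w\mapsto G_w(w\cdot x)$ is uniformly within $\mathcal O(K^d2^{-n})=\mathcal O(K^{-r})$ of a polynomial of degree less than $n$. On the sphere these polynomials form a space of dimension $\mathcal O(K^{d-1})$, because $|w|^2=1$ reduces the degree in one variable to at most one.

Let the vector $\Phi(w)$ list a basis of this space together with $v(w)$. Since $\Phi$ is continuous, $\int\Phi\,d\mu$ lies in the convex hull of its compact range. By Carath\'eodory's theorem, it equals a convex combination $\sum_{j=1}^Jp_j\Phi(w_j)$ with $J\lesssim K^{d-1}$. The functions $g_j=p_jG_{w_j}$ therefore satisfy
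\begin{equation}\label{ridge}
\sup_{x\in\I^d}\Big|f(x)-\sum_{j=1}^Jg_j(w_j\cdot x)\Big|\lesssim K^{-r},\qquad V:=\sum_{j=1}^J\int_T|g_j'|\lesssim K^{(d+1)/2}.
\end{equation}

\emph{Step 3: rounding.} Divide $T$ into equal cells of length $\eta\asymp K^{-d-1-r}$, and put $\delta=K^{-r}/\sqrt{J\log K}$. Let $U_1,\dots,U_J$ be independent and uniform on $[0,1)$. Let $Q_j$ be the continuous function on $T$ that is affine on each cell and satisfies
$$
Q_j(t)=\delta\lfloor g_j(t)/\delta+U_j\rfloor
$$
at the endpoints of the cells. We take $g(x)=\sum_jQ_j(w_j\cdot x)$. Note that $\E\lfloor b+U_j\rfloor=b$ for all real $b$, and hence, by monotonicity, $\E|\lfloor b+U_j\rfloor-\lfloor b'+U_j\rfloor|=|b-b'|$.

Let $N$ count the pairs consisting of an index $j$ and a cell on which $Q_j$ is not constant. Each such cell $[b,b']$ contributes a multiple of $\sigma(w_j\cdot x-b)-\sigma(w_j\cdot x-b')$ to $g$, and what remains is a constant. So $g\in\mathcal N_{2N+1}$. Since $Q_j$ changes by at least $\delta$ across each such cell, $\E N\le V/\delta$. By Markov's inequality, with probability at least $1/2$,
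$$
N\le2V/\delta\lesssim K^{d+r}\sqrt{\log K}.
$$

It remains to bound the error. The mean $\E Q_j$ is the piecewise linear interpolant of $g_j$, so it differs from $g_j$ by $\mathcal O(p_j\eta K^{d+1})$. With \eqref{ridge}, this gives $|f-\E g|\lesssim K^{-r}$ on $\I^d$. For fixed $x$, the difference $g(x)-\E g(x)$ is a sum of $J$ independent centered variables bounded by $\delta$. Hoeffding's inequality yields
$$
\mathbf P\big(|g(x)-\E g(x)|>\kappa K^{-r}\big)\le2\exp\Big(-\frac{\kappa^2K^{-2r}}{2J\delta^2}\Big)=2K^{-\kappa^2/2}.
$$
The function $g-\E g$ is Lipschitz with constant $2J\delta/\eta\le K^{\mathcal O(1)}$. Its uniform norm on $\I^d$ therefore exceeds its largest modulus on a fixed grid of $K^{\mathcal O(1)}$ points by at most $K^{-r}$. For a large enough constant $\kappa$, a union bound gives $\|g-\E g\|_\infty\le(\kappa+1)K^{-r}$ with probability greater than $1/2$. Some outcome thus satisfies both this bound and the bound on $N$.
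\end{pf}

\begin{lemma}\label{lem:select}
Let $D$ follow \eqref{model} with $\|f^*\|_\infty\le B-1$. Let $\hat g$ minimize the empirical risk over a fixed finite set $\mathcal G$ of functions bounded by $B$, with ties broken in a fixed order. Then
$$
\E\|\hat g-f^*\|_\rho^2\le2\min_{g\in\mathcal G}\|g-f^*\|_\rho^2+\frac{64B^2\log|\mathcal G|}{m}.
$$
\end{lemma}

\begin{pf}
Put $\mathcal E(g)=\|g-f^*\|_\rho^2$ and $Z_i(g)=(g(x_i)-y_i)^2-(f^*(x_i)-y_i)^2$. Then $\E Z_i(g)=\mathcal E(g)$, $|Z_i(g)|\le4B^2$ and $\E Z_i(g)^2\le16B^2\mathcal E(g)$. Take $\lambda=1/(32B^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\E e^{-\lambda Z_i(g)}\le e^{-\lambda\mathcal E(g)/2}$. By independence,
$$
\E\sum_{g\in\mathcal G}\exp\Big(\frac{\lambda m}2\mathcal E(g)-\lambda\sum_{i=1}^mZ_i(g)\Big)\le|\mathcal G|.
$$
Keeping only the term $\hat g$ and applying Jensen's inequality gives $\frac m2\E\,\mathcal E(\hat g)\le\E\sum_iZ_i(\hat g)+\lambda^{-1}\log|\mathcal G|$. By the choice of $\hat g$, we have $\E\sum_iZ_i(\hat g)\le m\mathcal E(g)$ for every $g\in\mathcal G$.
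\end{pf}

\subsection{Proofs of the main results}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Put $K=2m^{1/(2r+d)}$. Take a $K^{-r}$-net of $\Theta$ whose cardinality has logarithm $\mathcal O(K^d)$, and replace each of its elements by the network from Lemma \ref{lem:approx}. The resulting set $\mathcal G$ approximates every $f^*\in\Theta$ uniformly within $\mathcal O(K^{-r})$. Its members are bounded by a constant $B\ge M+1$ and have one hidden layer of width $\mathcal O(K^{d+2r})=\mathcal O(m)$. Apply Theorem \ref{thm:student}(c) to the estimator $\hat g$ of Lemma \ref{lem:select}, and set $h_\theta=h_{q/2,\theta}$. (On the null event that two first coordinates coincide, set $h_\theta=\hat g$.) Then
$$
\E\|h_\theta-f^*\|_\rho^2\lesssim K^{-2r}+\frac{K^d}m+\frac1m\lesssim m^{-\frac{2r}{2r+d}}.
$$
By Theorem \ref{thm:student}(a), the $h_\theta$ are distinct interpolants with one hidden layer of width at most $C_0m$. Hence they lie in $\Psi_{d_1,\dots,d_L,m}$ for every architecture in the theorem.

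The lower bound in \eqref{rate} is the classical minimax bound and holds for every estimator. We check it for bounded noise. Let $\rho$ be uniform on $[0,1]^d$, so that $\rho\in\Xi_p$ for all $p\ge2$, and let the noise have density $\cos^2(\pi u/2)$ on $[-1,1]$. The square root of this density is $\pi/2$-Lipschitz on $\mathbb R$, so its shift by $b$ is at squared Hellinger distance at most $\pi^2b^2$. Now let $K=\lceil m^{1/(2r+d)}\rceil$, and fix a sufficiently small smooth $\phi\ne0$ supported in $(0,1)^d$. The functions
$$
f_\omega(x)=K^{-r}\sum_{j\in\{0,\dots,K-1\}^d}\omega_j\phi(Kx-j),\qquad\omega_j\in\{0,1\},
$$
belong to $\Theta$. Changing one bit moves $f_\omega$ by $\Delta=K^{-2r-d}\|\phi\|_{L^2}^2$ in squared norm, and moves the law of $D$ by at most $\pi^2m\Delta\le1$ in squared Hellinger distance. Under this last condition, Assouad's lemma \cite[Theorem 2.12]{Tsybakov} states that every estimator of $\omega$ has, for some $\omega$, an expected fraction at least $1/16$ of wrong bits. Estimating $\omega$ by the $f_\omega$ nearest to $h_\theta$ gives $\max_\omega\E\|h_\theta-f_\omega\|_\rho^2\ge K^d\Delta/64\gtrsim m^{-2r/(2r+d)}$.
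\end{pf}

\begin{pf}[Proof of Corollary \ref{cor}]
Replace $g$ by $\sigma(g+M)-\sigma(g-M)-\sigma(M)$, its truncation to $[-M,M]$. This appends a layer of width $3$ and does not increase $|g-f^*|$ at any point. Now apply Theorem \ref{thm:student}(a) and (c) with $B=M+1$.
\end{pf}

\end{document}
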